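# Least Squares Linear Discriminant Analysis by a Dimension Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Discriminant Analysis (LDA) reduces the dimension of labeled data by solving an eigenvalue problem. Ye (2007) proved that when the ranks of the between-class and within-class scatter matrices add up to the rank of the total scatter matrix, one least squares fit gives the same transformation, up to an isometry. His proof uses two singular value decompositions and a simultaneous diagonalization of the three scatter matrices. In this paper, the full theorem is derived from the normal equations and one dimension count, applied twice. The argument uses no matrix decomposition and no theorem on rank additivity. It applies to every normalized choice of discriminant vectors, and it also shows that the rank condition is necessary for the two transformations to give equal distances.

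## 1. Introduction

Linear Discriminant Analysis (LDA) looks for linear features along which the classes of a dataset are far apart relative to their spread. For two classes, the discriminant direction of Fisher (1936) can be found by regressing the labels on the data (Duda et al., 2000). For more classes, regression on class indicators can be followed by a smaller eigenvalue problem (Hastie et al., 1994). Ye (2007) showed that the second stage can be dropped if the indicators are suitably scaled and the scatter matrices satisfy a rank condition. The condition holds, for example, when the samples are linearly independent.

The connection has since been developed in several directions. Sun et al. (2009) extended it to a class of generalized eigenvalue problems. Zhang et al. (2010) related regularized discriminant analysis to ridge regression, and obtained an equivalence with ordinary least squares for a variant of LDA. Lee and Kim (2015) proved that the LDA and least squares solutions have the same range. Ghiasi-Shirazi (2022) related a regression-type solution to the eigenvector solution by a change of metric. Bing et al. (2026) gave a closed-form relation between the population quantities when the within-class covariance is nonsingular. Ye's theorem says more than equality of ranges: it says that no change of metric is needed. One may ask how little linear algebra this stronger statement requires.

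In this paper, we obtain it from one observation. Let $q$ be the rank of the between-class scatter matrix. Then *any $q$ independent eigenvectors of the LDA problem with nonzero eigenvalues span the range of the regression matrix*. Applied to the discriminant vectors, this factors the regression matrix. Applied to the directions with no within-class scatter, it shows that all nonzero eigenvalues equal one.

Sections 2 and 3 set up the two problems, and Section 4 states the theorem. Its complete proof is in Appendix B. Section 5 compares the proof with earlier arguments and credits its ingredients.

## 2. Overview of Linear Discriminant Analysis

Let $x_1,\dots,x_n\in\mathbb R^d$ be samples with labels $y_i\in\{1,\dots,k\}$. Class $j$ has $n_j\ge1$ members and centroid $c^{(j)}$, and $c$ is the mean of all samples. Put

$$\tilde X=[x_1-c,\dots,x_n-c],\qquad H=\Big[\sqrt{\tfrac{n_1}{n}}\,(c^{(1)}-c),\dots,\sqrt{\tfrac{n_k}{n}}\,(c^{(k)}-c)\Big].$$

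The *total*, *between-class* and *within-class* scatter matrices are

$$S_t=\frac1n\tilde X\tilde X^T,\qquad S_b=HH^T,\qquad S_w=\frac1n\sum_{i=1}^n(x_i-c^{(y_i)})(x_i-c^{(y_i)})^T.$$

They satisfy $S_t=S_b+S_w$, and all three may be singular.

We write $\mathcal R(A)$ for the column space of a matrix $A$. The pseudo-inverse $S_t^+$ inverts $S_t$ on $\mathcal R(S_t)$ and vanishes on the null space of $S_t$. Set

$$M=S_t^+S_b,\qquad q=\operatorname{rank}(S_b)=\operatorname{rank}(H).$$

We assume $q\ge1$, since otherwise $H=0$ and there is nothing to prove.

An *LDA transformation* is a matrix $G\in\mathbb R^{d\times q}$ such that

$$MG=G\Lambda,\qquad G^TS_tG=I_q,\tag{1}$$

where $\Lambda$ is diagonal and nonsingular. Its columns are thus eigenvectors of $M$ with nonzero eigenvalues, normalized to give uncorrelated features of unit variance (Ye, 2005).

The transformation used by Ye (2007) is one solution of Eq. (1). We check this only to match his notation; our proof does not use the construction. He writes $S_t=U_1\Sigma_t^2U_1^T$, where $U_1$ has orthonormal columns and $\Sigma_t$ is positive diagonal. The matrix $K=U_1\Sigma_t^{-1}$ then satisfies $KK^T=S_t^+$ and $K^TS_tK=I$. Since $\mathcal R(H)\subseteq\mathcal R(\tilde X)=\mathcal R(K)$, the matrix $K^TS_bK$ has rank $q$. He collects its nonzero eigenvalues in a diagonal matrix $\Sigma_{bq}$, takes corresponding orthonormal eigenvectors $P_q$, and sets $G^{LDA}=KP_q$. Hence

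$$MG^{LDA}=K(K^TS_bK)P_q=G^{LDA}\Sigma_{bq},\qquad (G^{LDA})^TS_tG^{LDA}=I_q,$$

which is Eq. (1) with $\Lambda=\Sigma_{bq}$.

## 3. Linear Regression with a Scaled Indicator Matrix

The indicator matrix $Y\in\mathbb R^{n\times k}$ of Ye (2007), called $Y_3$ there, has entries

$$Y_{ij}=\sqrt{n/n_j}\;\mathbf 1[y_i=j]-\sqrt{n_j/n}.$$

The regression problem is to minimize $\|\tilde X^TW-Y\|_F^2$ over $W\in\mathbb R^{d\times k}$.

The columns of $\tilde X$ sum to zero, so column $j$ of $\tilde XY$ is $\sqrt{nn_j}\,(c^{(j)}-c)$. That is, $\tilde XY=nH$, and the normal equations $\tilde X\tilde X^TW=\tilde XY$ read $S_tW=H$. From now on, $W=S_t^+H$ denotes their solution of minimum norm, which is Ye's $W^{MLR}$. We therefore have

$$S_tW=H,\qquad M=WH^T,\qquad \operatorname{rank}(W)\le q.\tag{2}$$

Nothing else about regression will be needed.

Ye motivates the choice of $Y$ through the discriminant criterion

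$$J(A)=\operatorname{trace}\big((A^TS_bA)(A^TS_tA)^+\big).$$

His Theorem 4.1 states that no other indicator matrix leads to a regression solution with a larger value of $J$; see also Theorem 1 of Ghiasi-Shirazi (2022). The equivalence theorem does not depend on this fact, but it too follows quickly from Eq. (2):

**Theorem 3.1.** *Every matrix $A$ with $d$ rows satisfies $J(A)\le\operatorname{trace}(M)$, with equality for $A=W$.*

## 4. Relationship between the Two Transformations

By Eq. (2), the LDA matrix $M$ has $W$ as a left factor. Its eigenvectors with nonzero eigenvalues are therefore confined to $\mathcal R(W)$, which has dimension at most $q$. On the other hand, $M$ fixes every vector of the space

$$N=\{v\in\mathcal R(S_t): S_wv=0\},$$

because $S_b$ and $S_t$ agree there. The rank condition makes $N$ large enough to fill $\mathcal R(W)$, which leaves no room for any other nonzero eigenvalue. This gives the main theorem:

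**Theorem 4.1 (Ye, 2007).** *Let $G$ and $\Lambda$ satisfy Eq. (1), and let $W=S_t^+H$.*

*(a) There is an orthogonal matrix $Q\in\mathbb R^{k\times k}$ such that $W=[\,G\Lambda^{1/2},\,0\,]\,Q^T$.*

*(b) If $\operatorname{rank}(S_b)+\operatorname{rank}(S_w)=\operatorname{rank}(S_t)$, then $\Lambda=I_q$, and hence $W=[\,G,\,0\,]\,Q^T$.*

For $G=G^{LDA}$, part (a) is Eq. (25) of Ye (2007) and part (b) is his Theorem 5.1. We do not assume that the samples are independent or that $q=k-1$.

Under the rank condition, it follows that

$$\|W^T(x-x')\|=\|G^T(x-x')\|\qquad\text{for all }x,x'\in\mathbb R^d.\tag{3}$$

Nearest-neighbor classifiers in the two reduced spaces therefore agree, on new points as well as on the training data.

When the condition fails, the same count measures the failure:

**Corollary 4.1.** *Let $\delta=\operatorname{rank}(S_b)+\operatorname{rank}(S_w)-\operatorname{rank}(S_t)$. Exactly $\delta$ diagonal entries of $\Lambda$ differ from one, and $\operatorname{rank}(GG^T-WW^T)=\delta$. In particular, Eq. (3) holds if and only if $\delta=0$.*

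The corollary concerns exact equality of distances. If $q=1$, as in the two-class case, part (a) shows that the distances are proportional whatever the value of $\delta$.

## 5. Comparison with Earlier Proofs

Table 1 compares three routes to Theorem 4.1. The first is the original proof. The second is the shortest route we know how to assemble from other published tools. It diagonalizes the $k\times k$ matrix $H^TW$ and builds discriminant vectors from its eigenvectors, in the manner of Hastie et al. (1994) and Zhang et al. (2010). It then obtains $S_bS_t^+S_b=S_b$ from the theory of rank additivity, which goes back to Cochran (1934); see Marsaglia and Styan (1974).

*Table 1.* What each route to Theorem 4.1 uses.

| | Ye (2007) | Assembled from other work | Appendix B |
|---|---|---|---|
| Part (a) | SVD of the centered data, SVD of the whitened centroids, block forms of $M$ and $W$ | Eigendecomposition of $H^TW$, transfer of eigenvectors to $M$, matching with the given $G$ | The columns of $G$ span $\mathcal R(W)$ |
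| Part (b) | A $d\times d$ congruence diagonalizing $S_b,S_w,S_t$, then a count of nonzero entries | A rank additivity theorem, with its own proof | The space $N$ fills $\mathcal R(W)$ |
| Decompositions | Two | One | None |

No decomposition is hidden in the existence of $G$. Under the rank condition, the proof shows without reference to $G$ that $N$ has dimension $q$ and is fixed pointwise by $M$. Since $S_t$ is positive definite on $N$, any $S_t$-orthonormal basis of $N$ solves Eq. (1).

Several ingredients have been used before. The equality of the two ranges is the notion of equivalence studied by Lee and Kim (2015). The space $N$ is the one used in null space LDA (Huang et al., 2002), which Ye and Xiong (2006) analyzed under the same rank condition. The count in Corollary 4.1 can also be read off from Ye's simultaneous diagonalization. Our contribution is the short derivation: one spanning observation serves for both parts, and the normal equations turn equality of ranges into the exact factorization.

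## 6. Conclusion and Discussion

We have proved the equivalence of multi-class LDA and least squares regression, under its original hypothesis, from the normal equations and a dimension count. The isometry is explicit: under the rank condition, $W=G(G^TH)$, and $G^TH$ has orthonormal rows.

The proof of part (a) uses only Eqs. (1) and (2). It therefore applies unchanged when $S_t$ is replaced by $S_t+\gamma I$, with $\gamma>0$, in the definitions of $M$, $G$ and $W$. This recovers the relation between regularized LDA and ridge regression studied by Zhang et al. (2010). The argument does not cover sparse penalties, whose optimality conditions are not linear.

## Appendix

### A. Proof of Theorem 3.1

*Proof.* Put $Z=\tilde X^TA/\sqrt n$ and $F=\tilde X^TW/\sqrt n$. Then $A^TS_tA=Z^TZ$, and $A^TH=A^TS_tW=Z^TF$ by Eq. (2). Since $\Pi=Z(Z^TZ)^+Z^T$ is the orthogonal projector onto $\mathcal R(Z)$,

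$$J(A)=\operatorname{trace}(F^T\Pi F)\le\operatorname{trace}(F^TF)=\operatorname{trace}(W^TH)=\operatorname{trace}(M).$$

If $A=W$, then $Z=F$, so $\Pi F=F$ and equality holds. □

### B. Proof of Theorem 4.1

*Proof.* If $Mv=\lambda v$ with $\lambda\neq0$, then $v=W(H^Tv/\lambda)\in\mathcal R(W)$. Since $\operatorname{rank}(W)\le q$,

$$\text{any $q$ independent eigenvectors of $M$ with nonzero eigenvalues span }\mathcal R(W).\tag{$*$}$$

(a) The columns of $G$ are independent, because $G^TS_tG=I_q$. By $(*)$, $W=GC$ for some $C\in\mathbb R^{q\times k}$. Multiplying on the left by $G^TS_t$ and using $S_tW=H$ gives $C=G^TH$. Therefore

$$G\Lambda=MG=WH^TG=GCC^T,$$

and so $CC^T=\Lambda$. The nonsingular diagonal matrix $\Lambda$ is thus positive, and $\Lambda^{-1/2}C$ has orthonormal rows. Take these as the first $q$ rows of an orthogonal matrix $Q^T$. Then $W=GC=[\,G\Lambda^{1/2},\,0\,]\,Q^T$.

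(b) The space $N$ is the kernel of $S_w$ restricted to $\mathcal R(S_t)$, so

$$\dim N\ge\operatorname{rank}(S_t)-\operatorname{rank}(S_w)=q.$$

Every $v\in N$ satisfies $Mv=S_t^+(S_t-S_w)v=S_t^+S_tv=v$. By $(*)$, $N=\mathcal R(W)$. This space contains the columns of $G$, so $MG=G$ and $\Lambda=I_q$. □

### C. Proof of Corollary 4.1

*Proof.* The computation $Mv=v$ for $v\in N$ in Appendix B did not use the rank condition. Conversely, if $Mv=v$, then $v\in\mathcal R(S_t^+)=\mathcal R(S_t)$ and $S_tv=S_tWH^Tv=S_bv$, so $v\in N$. Hence $N$ is exactly the space of vectors fixed by $M$. It lies in $\mathcal R(W)=\mathcal R(G)$, where $M$ acts by $Ga\mapsto G\Lambda a$. Thus $\dim N$ is the number of diagonal entries of $\Lambda$ that equal one.

By Eq. (2), $S_w=(I-HW^T)S_t$, so $S_w$ vanishes on the null space of $S_t$. Restricting $S_w$ to the complementary space $\mathcal R(S_t)$ therefore preserves its rank, and

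$$\dim N=\operatorname{rank}(S_t)-\operatorname{rank}(S_w)=q-\delta.$$

This proves the first claim.

By Theorem 4.1(a), $GG^T-WW^T=G(I_q-\Lambda)G^T$. This matrix has rank $\delta$, since $G$ has independent columns. Finally, Eq. (3) says that its quadratic form is identically zero. As the matrix is symmetric, this holds if and only if $\delta=0$. □
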